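# The Symmetrized Graph Laplacian at Small Bandwidth: A Sharp Threshold and a White Noise Limit on Manifolds with Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the bandwidth $\epsilon$ of the symmetrized graph Laplacian can be before its eigenvectors stop describing the manifold. The data are uniform on a compact $d$-dimensional manifold, the mean degree grows at least like a small power of $n$, and the matrix is truncated near the boundary if there is one. For $d\le3$, the threshold is $\epsilon\asymp n^{-4/(d+4)}$. Above it, eigenvectors and eigenvalue gaps are consistent. At it, the shifted matrix converges in law, in the norm resolvent sense, to the Anderson Hamiltonian with an explicit white noise strength. Below it, the eigenvectors localize. For $d\ge4$, consistency holds throughout. The noise is quadratic in the sampling error and is created by the symmetrization itself.

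## 1 Introduction

Spectral methods in manifold learning use the low eigenvectors of a graph Laplacian in place of Laplace–Beltrami eigenfunctions. For the standard normalizations, this is justified even for quite sparse graphs [GGHS, CG, CW, AV]. Gaussian fluctuations are known at larger bandwidths [BP].

To treat manifolds with boundary, Peoples and Harlim [PH] average the random-walk Laplacian with its transpose. With kernel matrix $W$ and degrees $D_i=\sum_jW_{ij}$, their estimator is
$$\tilde L=\epsilon^{-1}\big(I-\tfrac12(D^{-1}W+WD^{-1})\big).$$
Their error bounds vanish when $n\epsilon^{d+2}\gg\log n$, far above the connectivity threshold. We ask what $\tilde L$ converges to in between.

The starting point is the identity
$$\tilde L=\underbrace{\epsilon^{-1}\big(I-D^{-1/2}WD^{-1/2}\big)}_{\text{normalized Laplacian}}-\underbrace{\tfrac1{2\epsilon}\Big(W_{ij}\big(D_i^{-1/2}-D_j^{-1/2}\big)^2\Big)_{ij}}_{\text{symmetrization defect}}.$$
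Heuristically, the defect is a potential of size $(n\epsilon^{1+d/2})^{-1}$ and correlation length $\sqrt\epsilon$. Its mean only shifts the spectrum, while its spatial averages fluctuate by
$$\theta=(n\epsilon^{1+d/4})^{-1}.$$
Informally, our results for $d\le3$ are the following (Theorems 3.1 and 4.1, Corollary 4.1).

- If $\theta\to0$, the eigenvectors and gaps converge to those of $\Delta$.
- If $\theta\to\theta_*\in(0,\infty)$, they converge in law to those of the renormalized operator $\Delta+\sigma_d\theta_*\xi$, where $\xi$ is white noise and
$$\sigma_d^2=\frac{4^{-d/2}-2\cdot5^{-d/2}+6^{-d/2}}{8(4\pi)^{d/2}}.$$
- If $\theta\to\infty$, each low eigenvector concentrates on a vanishing fraction of the data.

For $d\ge4$, only the first regime occurs.

The Anderson Hamiltonian $\Delta+\xi$ was constructed on intervals in [FN], on flat domains of dimension two and three in [AC, L, GUZ, MZ], and on surfaces in [M]. Some non-translation-invariant versions are treated in [FMM]. The closest discrete limits we know concern the two-dimensional lattice [CGP] and one-dimensional band random graphs [B]. There the noise is a linear statistic of the disorder. Here it is the square of a rough field, a mechanism identified for the KPZ equation by Hairer [H]. Moreover, the same sample generates both the graph and the potential, the space is curved, and $d=3$ is included.

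The proof uses an exponential change of unknown, as in [HL, GUZ, MZ]. It controls a massive corrector through its sensitivity to the randomness, an idea from stochastic homogenization [GO] that was brought to singular equations in [LOTT]. We solve the nonlinear corrector equation exactly and compare solutions by a contraction argument, so no renormalization constant has to be computed.

Section 2 sets up the operators. Section 3 proves convergence and Section 4 proves localization. Section 5 is a summary, and the appendices prove the technical lemmas.

## 2 Discrete and Continuous Operators

Let $\mathcal M$ be a compact, connected, smooth $d$-dimensional submanifold of Euclidean space, with smooth and possibly empty boundary. After embedding its double in a larger space, we regard $\mathcal M$ as a domain in a closed submanifold $\mathbb M$. If $\partial\mathcal M=\emptyset$, then $\mathbb M=\mathcal M$. Choose units so that $\mathrm{Vol}(\mathbb M)=1$. Write $|x-y|$ for geodesic distance and $\|x-y\|$ for ambient distance.

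The data are $\lfloor n\mathrm{Vol}(\mathcal M)\rfloor$ independent uniform points of $\mathcal M$, and $W_{ij}=e^{-\|x_i-x_j\|^2/4\epsilon}$. Fix $\gamma\in(0,1/2)$. If there is a boundary, $\tilde L$ denotes the truncated matrix of [PH], which retains only the rows and columns of points farther than $\epsilon^\gamma$ from it. Put
$$h=\sqrt\epsilon,\qquad r=h\log n,\qquad N=nh^d,\qquad \zeta=N^{-1/(d+2)}+h^{1/4},$$
so that $\theta=h^{d/2}/(N\epsilon)$. Throughout, $n$ is large and, for a fixed $\eta>0$,
$$N\ge n^\eta,\qquad \epsilon\le n^{-\eta}.\tag{2.1}$$
A quantity is *negligible* if it is smaller than every power of $1/n$.

### 2.1 Laplace–Beltrami and Anderson Operators

Let $\Delta\ge0$ be the Laplacian of $\mathbb M$, with heat kernel $g_t$, and let $\Delta_{\mathcal M}$ be the Dirichlet Laplacian of $\mathcal M$. Put
$$K=e^{-\epsilon\Delta},\qquad L_0=(I-K)/\epsilon,\qquad \mathcal E(u)=\langle u,L_0u\rangle.$$
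The two-sided Gaussian bounds and gradient bounds [LY] give a large integer $C_0$ such that
$$\begin{gathered}(1+|x-y|^2/t)g_t(x,y)\le Cg_{C_0t}(x,y),\qquad \|g_t(x,\cdot)\|_p\le C\big(1+t^{-\frac d2(1-\frac1p)}\big),\\ |g_t(x,z)-g_t(y,z)|\le Ct^{-1/2}|x-y|\big(g_{C_0t}(x,z)+g_{C_0t}(y,z)\big).\end{gathered}\tag{2.2}$$
Near the diagonal, the parametrix [R] gives
$$g_t(x,y)=(4\pi t)^{-d/2}e^{-|x-y|^2/4t}\big(1+O(t+|x-y|^2)\big)+O(t^\infty).\tag{2.3}$$
For a kernel $\Gamma$, write $\|\Gamma\|_g=\sup|\Gamma|/g_{C_0\epsilon}$. We compare kernels using (2.3) when $|x-y|^2\le Ct\log n$, and the Gaussian bounds otherwise.

For a self-adjoint operator $B$, bounded below on a closed subspace of $L^2(\mathbb M)$, let $\lambda_1(B)=\inf\operatorname{spec}B$. Extend all inverses by zero and define
$$\mathcal R(B)=(B-\lambda_1(B)+1)^{-1},\qquad \operatorname{dist}(B,B')=|\lambda_1(B)-\lambda_1(B')|+\|\mathcal R(B)-\mathcal R(B')\|.$$
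Norm convergence of $\mathcal R$ implies convergence of eigenvalue gaps and spectral projections.

For a bounded potential $U$, we have $\operatorname{dist}(B,B+U)\le3\|U\|_\infty$. Whenever the inverses exist,
$$(B+U)^{-1}-(B'+U)^{-1}=\big(I-(B+U)^{-1}U\big)\big(B^{-1}-B'^{-1}\big)\big(I-U(B'+U)^{-1}\big).\tag{2.4}$$
Suppose $M\ge1$ bounds both $|\lambda_1(B)|$ and $|\lambda_1(B')|$. Comparing resolvent norms and then using (2.4) with constant $U$ gives
$$\operatorname{dist}(B,B')\le CM^2\|(B+2M)^{-1}-(B'+2M)^{-1}\|.\tag{2.5}$$

For white noise $\xi$ on $\mathbb M$, set $H_{\beta,s}=\Delta_{\mathcal M}+\beta e^{-s\Delta}\xi$. The Anderson Hamiltonian $H_\beta$ is the limit of $H_{\beta,s}$ plus deterministic constants as $s\to0$. Its existence in our setting is part of Theorem 3.1.

### 2.2 Concentration

Following [EKY], write $X\prec y$ if $\mathbb P(|X|>n^ty)$ is negligible for each $t>0$. An event is *overwhelming* if its complement has negligible probability. All such statements are uniform in their parameters.

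We work with $n$ independent uniform points on $\mathbb M$, with empirical measure $\mu_n$. Our data arise by conditioning on the number of points in $\mathcal M$. This event has probability at least $1/(C\sqrt n)$, so $\prec$ estimates survive the conditioning.

Let $Z^{(i)}$ be $Z$ with $x_i$ replaced by an independent copy $x_i'$, and put $\mathsf D_iZ=Z^{(i)}-Z$. For $p\ge2$, [BBLM, Theorem 2] implies
$$\|Z-\mathbb EZ\|_{L^p}\le C\sqrt p\,\Big\|\big(\textstyle\sum_i(\mathsf D_iZ)^2\big)^{1/2}\Big\|_{L^p}.$$
Hence, if $|Z|\le n^C$ and $y\ge n^{-C}$ is deterministic,
$$\textstyle\sum_i(\mathsf D_iZ)^2\prec y^2\quad\Longrightarrow\quad Z-\mathbb EZ\prec y.\tag{2.6}$$
The fields to which we apply concentration are $n^C$-Lipschitz on overwhelming events. A union bound over a net therefore turns pointwise estimates into uniform ones.

For a family of functions $u=(u_i)$, put $\|u\|_*=\sup_x(\sum_iu_i(x)^2)^{1/2}$. Let $\chi_i$ be the indicator of the $4r$-neighborhood of $\{x_i,x_i'\}$. Bernstein's inequality and Cauchy–Schwarz give, simultaneously for all $\varrho$,
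$$\textstyle\sum_i\chi_i\prec N,\qquad \sum_i\langle|\varrho|,\chi_i\rangle^2\prec Nh^d\|\varrho\|_2^2.\tag{2.7}$$

### 2.3 The Matrix as an Integral Operator

Let $J(x,y)$ be $(4\pi\epsilon)^{-d/2}e^{-\|x-y\|^2/4\epsilon}$, smoothly cut off between $\|x-y\|=r/4$ and $r/2$. Using $J$ changes $\tilde L$ negligibly. The degrees of retained points then involve no points outside $\mathcal M$. Define
$$q(x)=\int J(x,y)\mu_n(dy),\qquad P(x,dy)=\frac{J(x,y)\mu_n(dy)}{q(x)},\qquad b(x,y)=\frac{q(x)+q(y)}{2\sqrt{q(x)q(y)}}-1.$$
We have $\mathbb Eq=1+\epsilon q_1+O(\epsilon^2)$ with $q_1$ smooth [CL], and $q-\mathbb Eq\prec N^{-1/2}$ by Bernstein's inequality.

Decompose $\mathbb M$ into finitely many smooth cubes, and call the pieces of their regular subdivisions *blocks*. Adapting [CG], take blocks of size $h\zeta$ and split each into cells $U_j$ of equal volume, one for each sample point $x_j$ in it. We identify the $j$-th coordinate vector with $1_{U_j}/\mathrm{Vol}(U_j)^{1/2}$, so that $\tilde L$ acts in $L^2(\mathbb M)$.

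On $U_j$, put $T=x_j$ and $p=1/(n\mathrm{Vol}(U_j))$. By Bernstein's inequality, on an overwhelming event,
$$T_\#(p\,dx)=\mu_n,\qquad |Tx-x|\le Ch\zeta,\qquad p-1\prec\zeta.$$
For a function $\phi$, define
$$\begin{aligned}\Gamma_\phi(x,y)&=p(x)p(y)J(Tx,Ty)\big(1+b(Tx,Ty)\big)e^{\phi(Tx)+\phi(Ty)},\\ \hat\Gamma_\phi(x,y)&=g_\epsilon(x,y)e^{\phi(x)+\phi(y)}.\end{aligned}$$
Write $\operatorname{osc}\phi=\sup_{|x-y|\le r}|\phi(x)-\phi(y)|$. If $|\phi|,|\phi'|\le1$, then
$$\|\Gamma_\phi-\hat\Gamma_{\phi'}\|_g\prec\zeta+\|\phi-\phi'\|_\infty+\operatorname{osc}\phi'.\tag{2.8}$$

## 3 Spectral Convergence Results at and above the Critical Bandwidth

**Theorem 3.1.** *Assume (2.1) and fix $\theta_0\ge1$. There are $\kappa_0>0$ and deterministic constants $c_{\beta,s}$ and $c_{n,\epsilon}$, all independent of $\mathcal M$, with the following properties.*

1. *Let $d\le3$. There are random self-adjoint operators $H_\beta$ on $L^2(\mathcal M)$, with compact resolvent, such that $\operatorname{dist}(H_{\beta,s}+c_{\beta,s},H_\beta)\to0$ in probability as $s\to0$, uniformly for $0\le\beta\le\sigma_d\theta_0$.*
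2. *Let $d\le3$ and $\theta\le\theta_0$. The data can be coupled with $\xi$ so that, with probability at least $1-n^{-\kappa_0}$,*
$$\operatorname{dist}(\tilde L+c_{n,\epsilon},H_{\sigma_d\theta})\le n^{-\kappa_0}.$$
3. *For $d\ge4$, the same bound holds with $\Delta_{\mathcal M}$ in place of $H_{\sigma_d\theta}$.*

We assume $\theta\le\theta_0$ in this section and in the appendices. This is automatic for $d\ge4$. Take any sufficiently small $\kappa>0$, depending on $d,\eta,\gamma$, and set
$$m=n^\kappa,\qquad \tau=\kappa/100,\qquad S=e^{-s\Delta},\qquad s\in[m^{-100},m^{-40}]\cap\epsilon\mathbb N.$$
Smallness of $\kappa$ means that the powers of $\zeta$ and $\epsilon^\gamma$ below absorb the powers of $m$ multiplying them. The lemmas are stated for $N\le n^\tau/\epsilon$. The remaining range is easier and is treated in the proof of the theorem.

The centered leading term of the defect is
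$$V(x)=\frac1{8\epsilon n^2}\sum_{i\ne j}\int J(x,y)\,\Xi_{xy}(x_i)\Xi_{xy}(x_j)\,dy,\qquad \Xi_{xy}(z)=\frac{J(x,z)}{\mathbb Eq(x)}-\frac{J(y,z)}{\mathbb Eq(y)}.$$
Since $\int\Xi_{xy}=0$, we have $\mathbb EV=0$. Put
$$F(\phi)(x)=\log\int(1+b(x,y))e^{\phi(y)}P(x,dy).$$
For $m\epsilon\le\delta\le1$, define the *correctors* by
$$(1+\delta)w_\delta=F(w_\delta)-c_\delta,\qquad (1+\delta)\hat w_\delta=\log Ke^{\hat w_\delta}+\epsilon SV-\hat c_\delta.\tag{3.1}$$
Both right sides are nonexpansive in the uniform norm, so the solutions exist and are unique. We set $w_\delta=0$ on the negligible event $\|q-1\|_\infty>1/2$.

Choose $c_\delta$ and $\hat c_\delta$ so that the correctors have mean zero when $\mathbb M$ is the flat torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, embedded as a product of circles. Translation invariance makes this possible. **We use these same constants on every manifold.** By the maximum principle, the correctors and constants are bounded by $n^C$.

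Let $a_\delta=N^{-1}\delta^{-(1-d/4)_+}$. For $d\le3$, $a_\delta=\theta(\delta/\epsilon)^{d/4-1}$. In all dimensions, $a_\delta\le Cm^{-1/4}$.

**Lemma 3.1.** *For $m\epsilon\le\delta\le\delta'\le1$,*
$$\begin{gathered}\|w_\delta\|_\infty\prec a_\delta,\qquad \|\mathbb Ew_\delta\|_\infty\prec n^{3\tau}a_\delta\,\epsilon/\delta,\\ \operatorname{osc}w_\delta\prec\omega:=n^\tau\zeta N^{-1/2},\qquad \operatorname{osc}(w_\delta-w_{\delta'})\prec\sqrt{\delta'}.\end{gathered}$$
*If $d\le3$ and $\delta\le\epsilon/s$, the first two bounds also hold for $\hat w_\delta$.*

**Lemma 3.2.** *If $d\le3$, then $\|w_{m\epsilon}-\hat w_{m\epsilon}\|_\infty\prec m^{-6/5}$.*

**Lemma 3.3.** *If $d\le3$, the conditioned sample can be coupled with a white noise $\xi$ so that, for every $s$ as above,*
$$\mathbb E\|S(V+\sigma_d\theta\xi)\|_\infty\le Ch^{1/9}s^{-4}.$$

These are proved in Appendices B, C and D. Let $\Omega$ be the union of the cells of retained points, and let $L_0^\Omega$ be the compression of $L_0$ to $L^2(\Omega)$.

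**Lemma 3.4.** *On an overwhelming event, $\|(L_0^\Omega+1)^{-1}-(\Delta_{\mathcal M}+1)^{-1}\|\le C\epsilon^{\gamma/2}$.*

*Proof.* Let $\|f\|_2=1$ and $u=(\Delta_{\mathcal M}+1)^{-1}f$. Extend $u|_{\mathcal M}$ to $\tilde u$ with $\|\tilde u\|_{H^2(\mathbb M)}\le C$. The function $L_0(\tilde u-u)$ is negligible on $\Omega$, which lies at distance at least $\epsilon^\gamma/2$ from the boundary. Since
$$0\le\lambda-\epsilon^{-1}(1-e^{-\epsilon\lambda})\le C\lambda(1-e^{-\epsilon\lambda})^{1/2},$$
the spectral theorem gives, for $v\in L^2(\Omega)$,
$$|\langle(L_0+1)u-f,v\rangle|\le Ch\big(\mathcal E(v)+\|v\|_2^2\big)^{1/2}.$$
Cut off $u$ in a collar of width $C\epsilon^\gamma$ to obtain $u_1\in L^2(\Omega)$. The trace theorem and Poincaré's inequality in the collar give $\|u-u_1\|_{H^1}\le C\epsilon^{\gamma/2}$. Now take $v=u_1-(L_0^\Omega+1)^{-1}f$ and use $L_0\le\Delta$. ∎

**Lemma 3.5.** *Replace $V$ by zero if $d\ge4$. For a constant $c$ independent of $\mathcal M$,*
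$$\operatorname{dist}(\tilde L+c,\Delta_{\mathcal M}-SV)\prec m^{-1/5}.$$
*Also, on an overwhelming event,*
$$(\Delta_{\mathcal M}+1)^{-1}\le Cm\,\mathcal R(\tilde L)+o(1).\tag{3.2}$$

*Proof.* Take $\delta=m\epsilon$ and drop it from $w_\delta$ and $\hat w_\delta$. If $d\ge4$, take $\hat w=\hat c_\delta=0$. The conclusion of Lemma 3.2 then follows from Lemma 3.1.

Let $A$ be the integral operator with kernel
$$\tfrac12\sqrt{p(x)p(y)}\,J(Tx,Ty)\big(q(Tx)^{-1}+q(Ty)^{-1}\big).$$
Put $U=\hat c_\delta/\epsilon-SV$, and compress the following operators to $L^2(\Omega)$:
$$B_1=(e^{c_\delta}-A)/\epsilon,\qquad B_2=L_0+U.$$
Then $B_1$ is the direct sum of $\tilde L+(e^{c_\delta}-1)/\epsilon$ and the scalar $e^{c_\delta}/\epsilon$. The maximum principle in (3.1) and the bound (B.5) give $c_\delta\prec N^{-1}+\delta$ and $\|U\|_\infty\prec m^{76}$.

With $\Psi=\sqrt{p\,(q\circ T)}\,e^{w\circ T}$, the equations (3.1) say that
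$$A\Psi=e^{c_\delta+\delta w\circ T}\Psi,\qquad Ke^{\hat w}=e^{\epsilon(U+m\hat w)}e^{\hat w}.$$
Expanding squares therefore gives, for $u\in L^2(\Omega)$,
$$\begin{aligned}\langle\Psi u,B_1\Psi u\rangle&=\frac1{2\epsilon}\iint\Gamma_w\,(u(x)-u(y))^2-\int\big(m\,w\circ T+O_\prec(m^{-1})\big)\Psi^2u^2,\\ \langle e^{\hat w}u,B_2e^{\hat w}u\rangle&=\frac1{2\epsilon}\iint\hat\Gamma_{\hat w}\,(u(x)-u(y))^2-\int\big(m\hat w+O_\prec(m^{-1})\big)e^{2\hat w}u^2.\end{aligned}\tag{3.3}$$
Because $I-K^{C_0}\le C_0(I-K)$, changing the kernel by $\Gamma$ changes the first term by at most $C\|\Gamma\|_g\mathcal E(u)$. Thus both first terms equal $(1+o(1))\mathcal E(u)$. Both potentials are $o(m)$. Testing with a fixed smooth function shows that $|\lambda_1(B_j)|\le m$.

After adding $2m$ to each operator, both forms in (3.3) are comparable to $\mathcal E(u)+m\|u\|_2^2$. By (2.8) and Lemmas 3.1 and 3.2, their relative difference is $O_\prec(m^{-6/5})$, as is $\Psi-e^{\hat w}$. Hence
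$$\|(B_1+2m)^{-1}-(B_2+2m)^{-1}\|\prec m^{-11/5},$$
and (2.5) gives $\operatorname{dist}(B_1,B_2)\prec m^{-1/5}$. Lemma 3.4, (2.4) and (2.5) give $\operatorname{dist}(B_2,\Delta_{\mathcal M}+U)\prec m^{152}\epsilon^{\gamma/2}$. This proves the first claim.

Finally, (3.3) implies $\Psi(B_1-\lambda_1(B_1)+1)\Psi\le Cm(L_0^\Omega+1)$. Invert this inequality, and use $\|\Psi-1\|_\infty=o(1)$ and Lemma 3.4, to obtain (3.2). ∎

*Proof of Theorem 3.1.* First suppose $N>n^\tau/\epsilon$. Then $\|F(0)\|_\infty\prec N^{-1}+h^6\prec\epsilon n^{-\tau}$. Repeat the last proof with $w=\hat w=U=c_\delta=0$. The potential in (3.3) is now $O_\prec(n^{-\tau})$, and a bounded shift can replace $2m$. This gives $\operatorname{dist}(\tilde L,\Delta_{\mathcal M})\prec n^{-\tau}$. Together with Lemma 3.5, it proves part 3.

Now let $d\le3$. We claim that, for each $s\in[m^{-100},m^{-40}]$ and one coupling common to all $s$,
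$$\mathbb P\big(\operatorname{dist}(\tilde L+c(n,\epsilon,s),H_{\sigma_d\theta,s})>n^{-\tau/2}\big)\le n^{-\tau/2}.\tag{3.4}$$
If $N\le n^\tau/\epsilon$, this follows from Lemmas 3.3 and 3.5, since rounding $s$ changes $S\xi$ by at most $\epsilon s^{-C}$ in expected uniform norm. Otherwise $\theta\le\epsilon^{d/4}$, and it follows from the first paragraph and $\mathbb E\|S\xi\|_\infty\le Cs^{-d/2}$.

We next use the graph to compare two mollifications of the same noise. Given small $s$ and $s^5\le\beta\le\sigma_d\theta_0$, choose $n=\lceil s^{-1/(45\kappa)}\rceil$ and choose $\epsilon$ so that $\sigma_d\theta=\beta$. For small $\kappa$, (2.1) holds with $\eta=1/10$. Apply (3.4) at $s$ and at any $s'\in[s^2,s]$. For some $\kappa_1>0$, we obtain
$$\mathbb P\big(\operatorname{dist}(H_{\beta,s},H_{\beta,s'}+c)>s^{\kappa_1}\big)\le s^{\kappa_1},$$
with a constant $|c|\le s^{-C}$. For $\beta<s^5$, this holds directly with $c=0$.

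Sum these estimates along $s_l=2^{-2^l}$. We obtain constants $c_{\beta,s}$ such that $(\lambda_1,\mathcal R)(H_{\beta,s}+c_{\beta,s})$ converges in probability to a pair $(\Lambda_\beta,\mathcal R_\beta)$. Both the error and its failure probability are at most $Cs^{\kappa_1/2}$, uniformly in $\beta$. By (3.4), this pair approximates the shifted matrix as required in part 2.

The operator $\mathcal R_\beta$ is compact and nonnegative, and has norm one. It remains to prove that it is injective on $L^2(\mathcal M)$, which is clear for $\beta=0$. For fixed $\beta>0$, use (3.2) with $\sigma_d\theta=\beta$ and a new $\kappa<\kappa_0$. With probability tending to one,
$$(\Delta_{\mathcal M}+1)^{-1}\le Cn^\kappa\mathcal R_\beta+o(1).$$
Thus, almost surely, $\ker\mathcal R_\beta\cap L^2(\mathcal M)=\{0\}$. Set $H_\beta=\mathcal R_\beta^{-1}-1+\Lambda_\beta$. ∎

**Remark 3.1.** The geometry enters only through charts, heat kernel bounds, and elliptic and trace estimates. The theorem is therefore uniform along smoothly convergent sequences of pairs $(\mathcal M,\mathbb M)$. Comparison with a fixed mollification shows that $\lambda_1(H_\beta)$ is tight along such sequences, uniformly for bounded $\beta$.

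## 4 Localization Results below the Critical Bandwidth

Let $\tilde\lambda_k$ be the $k$-th eigenvalue of $\tilde L$, with an eigenvector $u_k$ normalized in $L^2(\mathbb M)$.

**Theorem 4.1.** *Assume (2.1), $d\le3$ and $\theta\to\infty$. For each fixed $k$, $\|u_k\|_{L^1}\to0$ in probability.*

*Proof.* Put $\ell=\theta^{-2/(4-d)}$. Let $B_z$ be the geodesic ball of volume $\ell^d/4$ centered at $z$, and let $n_z$ be its number of sample points. We only use balls farther than $\epsilon^\gamma$ from $\partial\mathcal M$.

Dilate $B_z$ by $1/\ell$ and condition on $n_z$. This gives a sample on a manifold with boundary, with parameters
$$n'=4n_z,\qquad \epsilon'=\epsilon/\ell^2,\qquad \theta'=1+o_{\mathbb P}(1).$$
Here $n\ell^d=N^{(4+d)/(4-d)}$, so the new parameters satisfy (2.1) with $\eta=1/10$, with probability tending to one. Up to rigid motions, the dilated balls converge smoothly to a flat ball. We complete them to smoothly convergent closed manifolds of volume one.

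Up to a negligible error, the truncated matrix of the dilated ball is $\ell^2$ times a principal submatrix of $\tilde L$. Let $\lambda(z)$ be the lowest eigenvalue of that submatrix. We claim that, uniformly in $z$,
$$\ell^2(\lambda(z)-\tilde\lambda_k)\to\infty\quad\text{in probability}.\tag{4.1}$$

Fix $j$ disjoint balls, with centers $z_1=z,z_2,\dots,z_j$. Theorem 3.1 and Remark 3.1 give
$$\ell^2\lambda(z_l)=X_l-c_l+o_{\mathbb P}(1),\qquad c_l=c_{4n_{z_l},\epsilon'}.$$
Given the counts, the $X_l$ are independent and uniformly tight. The constant mode of white noise adds to each $X_l$ an independent Gaussian of variance $\sigma_d^2+o(1)$. Hence, for every $t$, the conditional probability of $X_l\le-t$ is bounded away from zero.

The $c_l$ are exchangeable. Thus, with probability at least $1-j^{-1/2}$, at least $\sqrt j$ indices satisfy $c_l\ge c_1$. With probability tending to one as $j\to\infty$, at least $k$ of these also satisfy $X_l\le-t$. The corresponding ground states have disjoint supports and negligible interaction. The min-max principle gives
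$$\ell^2(\lambda(z)-\tilde\lambda_k)\ge X_1+t-o_{\mathbb P}(1).$$
Letting $n$, then $j$, then $t$ tend to infinity proves (4.1).

Choose balls $B_z$ with bounded overlap such that the concentric balls $\frac14B_z$ cover all but $o(1)$ of the volume of $\mathcal M$. Let $\psi_z$ be $C/\ell$-Lipschitz, equal to one on $\frac14B_z$ and zero outside $\frac12B_z$. Write $A=I-\epsilon\tilde L$, and let $v$ be the coordinate vector of $u_k$. The eigenvalue equation gives
$$(\lambda(z)-\tilde\lambda_k)\|\psi_zv\|^2\le\frac1{2\epsilon}\sum_{i,j}A_{ij}\big(\psi_z(x_i)-\psi_z(x_j)\big)^2v_iv_j.$$
By (2.8), $\max_i\sum_jA_{ij}|x_i-x_j|^2\le C\epsilon$ on an overwhelming event. The absolute values of the right sides therefore sum to at most $C\ell^{-2}$.

Consequently, the balls $\frac14B_z$ with $\ell^2(\lambda(z)-\tilde\lambda_k)\ge t$ carry squared mass at most $C/t$. By (4.1), the cells of the remaining points have volume $o_{\mathbb P}(1)$. Cauchy–Schwarz gives $\|u_k\|_{L^1}\le Ct^{-1/2}+o_{\mathbb P}(1)$ for every $t$. ∎

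**Corollary 4.1.** *Assume (2.1) and $d\le3$. If $\theta\to\theta_*\in[0,\infty)$, then $\mathcal R(\tilde L)\to\mathcal R(H_{\sigma_d\theta_*})$ in law, where $H_0=\Delta_{\mathcal M}$. The positive eigenvector $u_1$ converges in probability in $L^2$ to the first eigenfunction $\phi_1$ of $\Delta_{\mathcal M}$ if and only if $n\epsilon^{1+d/4}\to\infty$.*

*Proof.* For fixed $s$, $\mathcal R(H_{\beta,s})$ is continuous in $\beta$. By the uniformity in Theorem 3.1, $\mathcal R(H_\beta)$ is continuous in probability. This proves the first claim and sufficiency.

For necessity, Theorem 4.1 excludes subsequences with $\theta\to\infty$. If $u_1\to\phi_1$ along a subsequence with $\sigma_d\theta\to\beta\in(0,\infty)$, then $\phi_1$ is almost surely an eigenfunction of $H_\beta$. By the Cameron–Martin theorem, it is almost surely also an eigenfunction of $H_\beta+f$, for any fixed smooth $f$. Then $f\phi_1$ is a multiple of $\phi_1$, which is false when $f$ is nonconstant on $\mathcal M$. ∎

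## 5 Summary

Averaging the random-walk Laplacian with its transpose adds a potential that is quadratic in the degree fluctuations. In dimensions at most three, this potential starts to affect the eigenvectors exactly at $\epsilon\asymp n^{-4/(d+4)}$, where it becomes white noise. Neither the noise strength nor the spectral shift depends on the geometry.

We have not optimized $\kappa_0$ or computed the shift, which cancels from gaps and eigenvectors. The results do not cover logarithmic mean degree, non-uniform sampling, or the untruncated matrix on a manifold with boundary.

## Appendix A. Resolvent Estimates

Fix $m\epsilon\le\delta\le1$. Put $\bar K=K^{C_0^2}$, $\nu_t=(\delta+(1+t)^{-1})^{1/2}$ and
$$G_j=\sum_{t=0}^\infty(1+\delta t)^{-2}\nu_t^j\bar K^t,\qquad G=G_0.$$
The weights decrease, and they change by a bounded factor between $t/2$ and $t$. The weights of $G_1$ up to time $t$ sum to at most $C/\nu_t$. The total weights of $G_0,G_1,G_2$ are at most $C/\delta$, $C/\sqrt\delta$ and $C\log n$, respectively. Splitting convolutions at $t/2$ gives the kernel inequalities
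$$\bar KG_j\le CG_j,\qquad G_1G_1\le CG,\qquad G_2G_1\le C(\log n)G_1.\tag{A.1}$$

By (2.2), the kernel of $G-I$ has $L^2$ norm $\prec h^{-d/2}\delta^{-(1-d/4)_+}$ in either variable. For $d\le3$, its $L^{5/2}$ norm is at most $C/\epsilon$. Minkowski's inequality and (2.7) give
$$\|Gu\|_*\le C\delta^{-1}\|u\|_*,\qquad N^{-3/2}\|G\chi\|_*\prec a_\delta.\tag{A.2}$$

**Lemma A.1.** *Let $\Gamma\ge0$ be symmetric, with $\|\Gamma-g_\epsilon\|_g\le(\log n)^{-2}$. Put $\pi=\Gamma1$ and $R_\Gamma=(1+\delta-\pi^{-1}\Gamma)^{-1}$. Then*
$$|R_\Gamma f|\le CG|f|,\qquad \operatorname{osc}(R_\Gamma f)\le C(\log n)^2\delta^{-1/2}\|f\|_\infty.$$
*For two such kernels, $R_\Gamma-R_{\Gamma'}$ satisfies both bounds with the extra factor $\|\Gamma-\Gamma'\|_g$. If $|f|\le n^C$ and $f$ vanishes within distance $n^\tau\sqrt{\epsilon/\delta}$ of $x$, then $R_\Gamma f(x)$ is negligible.*

*Proof.* Put $\Gamma_1=\Gamma-g_\epsilon$, $\alpha=\|\Gamma_1\|_g$ and
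$$\mathcal Bu(x)=\int\Gamma_1(x,y)\big(u(x)-u(y)+\delta u(x)\big)dy.$$
With $R_g=\sum_t(1+\delta)^{-t-1}K^t$, we have the Neumann series
$$R_\Gamma=\sum_{k\ge0}(-R_g\mathcal B)^kR_g\,\pi.$$
For integers $t\ge0$, (2.2) gives
$$|K^{t/2}f(x)-K^{t/2}f(y)|\le C\nu_t(1+|x-y|/h)\big(\bar K^{t/2}|f|(x)+\bar K^{t/2}|f|(y)\big).\tag{A.3}$$
Symmetrize the bilinear form of $\mathcal B$, apply (A.3) to both arguments, and use $\delta\le\nu_t\nu_{t'}$. This yields
$$|K^{t/2}\mathcal BK^{t'/2}f|\le C\alpha\nu_t\nu_{t'}(I+\bar K)\bar K^{(t+t')/2}|f|.$$
Split every $K^t$ in the Neumann series into two halves. For $k\ge1$, the $k$-th term is then dominated by $(C\alpha)^kG_1G_2^{k-1}G_1$. By (A.1), the series is dominated by $CG$.

For the oscillation, apply (A.3) also to the leftmost half, which turns the first $G_1$ into $G_2$. For differences, telescope each term of the series. Almost-everywhere bounds extend to all points through $(1+\delta)R_\Gamma f=f+\pi^{-1}\Gamma R_\Gamma f$.

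The same proof works with any larger fixed exponent in place of $2$ in $(1+\delta t)^{-2}$. Gaussian tails for $\delta t\le n^\tau$, and these weights for $\delta t>n^\tau$, give the last claim. ∎

**Comparison with the torus.** Fix $x_0\in\mathbb M$. In normal coordinates with volume density $v$, replace $y_1$ by $\int_0^{y_1}v(t,y_2,\dots,y_d)\,dt$. This gives a volume-preserving chart $\Theta$ with $\Theta(0)=x_0$ and metric $I+O(|y|^2)$. Extend $\Theta$ to a measure isomorphism $\mathbb T\to\mathbb M$, and use it to couple the two samples.

Mark objects on the torus by $\circ$, and put $[\![u]\!]=u\circ\Theta-u^\circ$. Call $\rho$ *admissible* if
$$n^{2\tau}\epsilon/\delta\le\rho^2\le n^{2\tau}/m.$$
An estimate holds *locally* if it holds on $B(0,C\rho)$ for every fixed $C$. For functions of one point, or of two points within distance $r$, write
$$u\lhd y\quad\text{if}\quad \|u\|_\infty+\|u^\circ\|_\infty\prec y\ \text{ and, locally, }\ [\![u]\!]\prec\rho^2y.$$
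This relation respects sums, products and smooth functions of bounded quantities. Local distances agree up to a factor $1+O(\rho^2)$. Hence, locally,
$$[\![J]\!]\prec\rho^2g^\circ_{C_0\epsilon},\qquad [\![g_t]\!]\prec\rho^2g^\circ_{C_0t}\quad(\epsilon\le t\le\rho^2).\tag{A.4}$$

Define Markov kernels on $\mathbb M$ by
$$Q_\phi(x,dy)\propto(1+b(x,y))e^{\phi(y)}P(x,dy),\qquad \hat Q_\phi(x,dy)\propto g_\epsilon(x,y)e^{\phi(y)}dy.$$
Their resolvents are $R_\phi=(1+\delta-Q_\phi)^{-1}$ and $\hat R_\phi=(1+\delta-\hat Q_\phi)^{-1}$. Write $f^\sharp=|f|+|f\circ T|$.

**Lemma A.2.** *Let $\|\phi\|_\infty,\|\phi'\|_\infty\prec n^{-\tau}$.*

*(a) We have $|R_\phi f|\prec Gf^\sharp$ and $\operatorname{osc}(R_\phi f)\prec\delta^{-1/2}\|f\|_\infty$.*

*(b) We have $|(\hat R_\phi-\hat R_{\phi'})f|\prec\|\phi-\phi'\|_\infty G|f|$, and*
$$|R_\phi e-\hat R_{\phi'}f|\prec G\big(|e-f|+|e\circ T-f|\big)+\big(\zeta+\|\phi-\phi'\|_\infty+\operatorname{osc}\phi'\big)G|f|.$$

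*(c) Suppose $\phi\lhd n^{-\tau}$ and $|f|,|f^\circ|\le n^C$. Put $v=1_{B(0,C'\rho)}(\rho^2|f^\circ|+|[\![f]\!]|)$, with $C'$ large. On $B(0,C\rho)$, up to negligible errors,*
$$[\![R_\phi f]\!]\prec G^\circ v^\sharp,\qquad \operatorname{osc}[\![R_\phi f]\!]\prec\delta^{-1/2}\|v\|_\infty.$$
*Parts (a) and (c) also hold for $\hat R_\phi$, with absolute values in place of $\sharp$.*

*Proof.* We have $\hat R_\phi=R_{\hat\Gamma_\phi}$ and $(R_\phi f)\circ T=R_{\Gamma_\phi}(f\circ T)$. Therefore
$$(1+\delta)R_\phi f=f+Q^\flat R_{\Gamma_\phi}(f\circ T),$$
where $Q^\flat(x,dy)\propto J(x,Ty)(1+b(x,Ty))e^{\phi(Ty)}p(y)\,dy$. The difference $Q^\flat-\hat Q_{\phi'}$ obeys the bound in (2.8). Parts (a) and (b) follow from Lemma A.1 and $\bar KG\le CG$.

The operator $R_\phi$ does not depend on the cells. For (c), we may thus choose cells that correspond under $\Theta$ near the origin. On $\mathbb T$, let $\Gamma'$ be the pullback of $\Gamma_\phi$ for pairs in $B(0,2C'\rho)$, and let it equal $\Gamma_\phi^\circ$ for all other pairs. By (A.4), $\|\Gamma'-\Gamma_\phi^\circ\|_g\prec\rho^2$.

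Pull back $R_{\Gamma_\phi}(f\circ T)$ and restrict it to $B(0,2C'\rho)$. It solves the resolvent equation of $\Gamma'$ on $B(0,C'\rho)$ up to a negligible error. By the last claim of Lemma A.1, sources outside this ball have negligible effect on $B(0,C\rho)$. Now apply the difference estimates of Lemma A.1 to $\Gamma'$ and $\Gamma_\phi^\circ$. Finally, $[\![Q^\flat]\!]\prec\rho^2g^\circ_{C_0\epsilon}$ locally, and this difference annihilates constants. This gives both bounds in (c). The argument for $\hat R_\phi$ is identical, without the cells. ∎

## Appendix B. Proof of Lemma 3.1

We first compute the effect of resampling a point. Put $f_i=\epsilon\mathsf D_iV$ and $\nabla\phi(x,y)=\phi(y)-\phi(x)$.

**Lemma B.1.** *Let $\operatorname{osc}\phi\prec\omega$ and $e_i=F^{(i)}(\phi)-F(\phi)$. Then*
$$f_i\prec N^{-3/2}\chi_i,\qquad |e_i-f_i|+|e_i\circ T-f_i|\prec n^\tau\zeta N^{-3/2}\chi_i.$$
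*Moreover, $f_i\lhd N^{-3/2}$. If $\nabla\phi\lhd\omega$, then $e_i\lhd N^{-3/2}$.*

*Proof.* Both functions vanish beyond distance $2r$ from $\{x_i,x_i'\}$. Bernstein's inequality and (A.4) give
$$q\lhd1,\qquad \nabla q\lhd N^{-1/2},\qquad \mathsf D_iq\lhd N^{-1}.$$
Here we used $\nabla\mathbb Eq\prec h^3\le\rho^2N^{-1/2}$. Likewise, $q-1\prec N^{-1/2}$, and $q$ changes by $O_\prec(\zeta N^{-1/2})$ over distances $Ch\zeta$.

The function $b$ is $(\nabla q)^2$ times a smooth function of $(q(x),q(y))$ that equals $1/8$ at $(1,1)$. Thus $b\lhd N^{-1}$, $\mathsf D_ib\lhd N^{-3/2}$, and
$$\mathsf D_ib=\dot b_i+O_\prec(N^{-2}),\qquad \dot b_i=\tfrac14\nabla q\,\nabla\mathsf D_iq.$$
With $\Phi=(1+b)e^{\nabla\phi}-1\prec\omega$, we have $F(\phi)=\phi+\log(1+\int\Phi\,dP)$ and
$$\mathsf D_i\!\int\Phi\,dP=\int\Phi^{(i)}\,d(\mathsf D_iP)+\int(\mathsf D_ib)e^{\nabla\phi}\,dP,\tag{B.1}$$
where $\phi$ is held fixed. The total variation of $\mathsf D_iP(x,\cdot)$ is $O_\prec(1/N)$. Hence $e_i=\int\dot b_i\,dP+O_\prec(\omega/N)$.

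Write $\mu_n=T_\#(p\,dy)$. Moving either argument by $Ch\zeta$, and replacing $p$ and the denominator $q$ by one, costs $O_\prec(\zeta N^{-3/2})$. Thus $e_i$ and $e_i\circ T$ equal $\int J\dot b_i\,dy$ within the stated error. So does
$$f_i(x)=\frac14\int J(x,y)\,\frac{\Xi_{xy}(x_i')-\Xi_{xy}(x_i)}n\ \frac1n\sum_{j\ne i}\Xi_{xy}(x_j)\,dy.$$
The last two factors are $\lhd N^{-1}$ and $\lhd N^{-1/2}$, so $f_i\lhd N^{-3/2}$.

Finally, suppose $\nabla\phi\lhd\omega$. The two samples coincide in the chart. Passing to the torus changes each factor in (B.1) by $O_\prec(\rho^2)$ times its bound. Hence $e_i\lhd N^{-3/2}$. ∎

We will use the following identity twice. Let $Q$ be Markov and $R=(1+\delta-Q)^{-1}$. If
$$\log Qe^u-(1+\delta)u=t,\tag{B.2}$$
then $-\sup t\le\delta u\le-\inf t$ by the maximum principle, and
$$e^u-1=R\,\mathcal N(u,t),\qquad \mathcal N(u,t)=\delta(e^u-1)-e^u(e^{t+\delta u}-1).\tag{B.3}$$
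For $|u|,|t|\le1$,
$$|\mathcal N+t|\le C(t^2+|tu|+\delta u^2),\qquad |\partial_t\mathcal N|\le C,\qquad |\partial_u\mathcal N|\le C(|t|+\delta|u|).$$

*Proof of Lemma 3.1.* Decrease $\delta$ from $1$ in steps of ratio at most $n^\tau$. The number of steps is bounded. We prove inductively, on both manifolds and for all chart centers and admissible $\rho$, that
$$\|w_\delta\|_\infty\prec a_\delta,\qquad \nabla w_\delta\lhd\omega,\qquad [\![w_\delta]\!]\prec(\rho^2+n^{3\tau}\epsilon/\delta)a_\delta\ \text{ locally}.\tag{B.4}$$
Each step first loses a factor $n^\tau$ and then recovers it by concentration.

*Step 1: changing the mass.* Let $\delta_1$ be the previous value. Write $w=w_\delta$, $w_1=w_{\delta_1}$ and $a=a_\delta$. Then $u=w-w_1$ satisfies (B.2) with
$$Q=Q_{w_1},\qquad t=c_\delta-c_{\delta_1}-(\delta_1-\delta)w_1.$$
On the torus, $\mathbb Eu=0$. The maximum principle therefore gives $c_\delta-c_{\delta_1}\prec\delta_1a$. By (B.4) at $\delta_1$,
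$$w_1\lhd n^\tau a,\qquad t\lhd n^\tau\delta a.$$
To start at $\delta=1$, take $w_1=0$ and $t=c_\delta-F(0)$. The same bounds hold because $F(0)\lhd1/N$.

The maximum principle gives $u\prec n^\tau a$. If $[\![u]\!]\prec Y$ locally, then (B.3) and Lemma A.2(c) improve this to $[\![u]\!]\prec n^\tau a(\rho^2+Y)$. Since $n^\tau a\le m^{-1/5}$, finitely many iterations give $u\lhd n^\tau a$. The oscillation estimates in Lemma A.2 then give
$$\nabla u\lhd n^\tau a\sqrt\delta.$$
Now $a\sqrt\delta\le N^{-1}+\theta h\le C\zeta N^{-1/2}$. Therefore $w\lhd n^\tau a$ and $\nabla w\lhd\omega$. Summing the bounds on $\nabla u$ between two masses gives the last claim of the lemma for $w_\delta$.

*Step 2: the mean.* Take $\rho^2=n^{2\tau}\epsilon/\delta$ and evaluate $[\![w]\!]$ at the origin. Since $\mathbb Ew^\circ=0$, Step 1 gives $\mathbb Ew(x_0)\prec n^{3\tau}a\epsilon/\delta$. The center $x_0$ was arbitrary.

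*Step 3: the fluctuations.* The function $u_i=\mathsf D_iw$ satisfies (B.2) with $Q=Q_w$ and $t=-e_i$, where $e_i=F^{(i)}(w^{(i)})-F(w^{(i)})$. Step 1 applies to $w^{(i)}$ as well. Thus $u_i\lhd n^\tau a$, and Lemma B.1 applies. By (B.3), Lemma A.2(a) and (A.2),
$$\|u\|_*\prec a+\max_i\|u_i\|_\infty\,\|u\|_*.$$
The last term can be absorbed, so $\|u\|_*\prec a$.

Put $\mathcal N_i=\mathcal N(u_i,-e_i)$. The derivative bounds on $\mathcal N$ give, locally,
$$\rho^2|\mathcal N_i^\circ|+|[\![\mathcal N_i]\!]|\prec\rho^2\big(N^{-3/2}\chi_i^\circ+\delta|u_i\circ\Theta|+\delta|u_i^\circ|\big).$$
Lemma A.2(c) and (A.2) yield $(\sum_i[\![u_i]\!]^2)^{1/2}\prec\rho^2a$ locally. Apply (2.6) to $w$ and $[\![w]\!]$, and add the means from Step 2. This proves (B.4).

*The second corrector.* Let $d\le3$, and start at $\delta=\epsilon/s$. By (A.4) and Lemma B.1, locally and up to negligible errors,
$$\rho^2|(Sf_i)^\circ|+|[\![Sf_i]\!]|\prec\rho^2N^{-3/2}e^{-C_0s\Delta^\circ}\chi_i^\circ.$$
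Since $\mathbb EV=0$, (2.6) and (2.7) give
$$\epsilon SV\lhd\epsilon\theta s^{-d/4}=\delta a_\delta.\tag{B.5}$$
Thus Step 1 starts with $w_1=0$ and $t=\hat c_\delta-\epsilon SV$. Steps 1–3 then apply with $\hat Q$ in place of $Q$ and $Sf_i$ in place of $e_i$. The extra heat operators commute with $G$ and do not increase $\|\cdot\|_*$, so all bounds are unchanged. ∎

## Appendix C. Proof of Lemma 3.2

Put $\delta=m\epsilon$, $w=w_\delta$, $\hat w=\hat w_\delta$ and $\varphi=w-w_{m^8\epsilon}$. Lemma 3.1 gives
$$\|w-\varphi\|_\infty\prec m^{-2},\qquad \operatorname{osc}\varphi\prec m^4h,\qquad \|\mathbb E(w-\hat w)\|_\infty\prec m^{-6/5}.\tag{C.1}$$

The absorption argument of Step 3, applied to a single index, gives
$$\|\mathsf D_iw\|_\infty+\|\mathsf D_i\hat w\|_\infty\prec N^{-3/2}\|G\chi_i\|_\infty\prec N^{-3/2}(1+h^{d/2}/\epsilon)\prec N^{-1/2}.$$
Hence (B.3) can be linearized:
$$\|\mathsf Dw-R_we\|_*+\|\mathsf D\hat w-\hat R_{\hat w}Sf\|_*\prec N^{-1/2}.$$
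Suppose $\|w-\hat w\|_\infty\prec Y$. Using Lemmas A.2(b) and B.1, replace both resolvents by $\hat R_\varphi$. By (A.2),
$$\|\mathsf D(w-\hat w)-\hat R_\varphi(I-S)f\|_*\prec m^{-1/4}Y+m^{-2}.\tag{C.2}$$

It remains to bound $\hat R_\varphi(I-S)f$. With $\Sigma=\sum_{0\le l<s/\epsilon}K^l$,
$$\hat R_\varphi(I-S)=\hat R_\varphi(I-\hat Q_\varphi)\Sigma+\hat R_\varphi(\hat Q_\varphi-K)\Sigma.$$
The first term has norm at most $2s/\epsilon$ on $L^\infty$. The operator $\hat Q_\varphi-K$ annihilates constants, and its kernel is bounded by $C\operatorname{osc}(\varphi)(1+|x-y|/h)g_\epsilon$. Thus (2.2) gives
$$\|(\hat Q_\varphi-K)K^l\|_{\infty\to\infty}\le C\operatorname{osc}(\varphi)(1+l)^{-1/2}.$$
Since $\|\hat R_\varphi\|_{\infty\to\infty}=1/\delta$,
$$\|\hat R_\varphi(I-S)\|_{\infty\to\infty}\prec\epsilon^{-1}(s+m^3\sqrt s)\prec\epsilon^{-1}m^{-17}.$$

The kernel of $\hat R_\varphi(I-S)$ at $x$ consists of an atom $(1+\delta)^{-1}$ at $x$ and a density $\varrho_x$. We have just shown that $\|\varrho_x\|_1\prec\epsilon^{-1}m^{-17}$. Domination by $G(I+S)$ gives $\|\varrho_x\|_{5/2}\prec\epsilon^{-1}$. Therefore
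$$\|\varrho_x\|_2\le\|\varrho_x\|_1^{1/6}\|\varrho_x\|_{5/2}^{5/6}\prec\epsilon^{-1}m^{-2}.$$
By (2.7), $\|\hat R_\varphi(I-S)f\|_*\prec N^{-1}+\theta m^{-2}\prec m^{-2}$.

Combining this with (2.6), (C.1) and (C.2), we obtain
$$\|w-\hat w\|_\infty\prec Y\quad\Longrightarrow\quad\|w-\hat w\|_\infty\prec m^{-1/4}Y+m^{-6/5}.$$
Five iterations starting from $Y=1$ complete the proof. ∎

## Appendix D. Proof of Lemma 3.3

Write $\langle V,v\rangle=(8\epsilon n^2)^{-1}\sum_{i\ne j}\mathcal H_v(x_i,x_j)$, where
$$\mathcal H_v(z,z')=\iint v(x)J(x,y)\,\Xi_{xy}(z)\Xi_{xy}(z')\,dx\,dy.$$
This kernel integrates to zero in each variable. Lemma B.1, (2.6) and (2.7) give
$$\langle V,v\rangle\prec\theta\|v\|_2.\tag{D.1}$$
Conditioning on the total count shows that (D.1) also holds for a Poisson sample of intensity $n$. It controls all fixed moments, since $V$ is polynomially bounded in $n$ and the count.

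*The variance.* For the Poisson sample, $V$ has covariance
$$\mathcal C(x,x')=\frac1{32\epsilon^2n^2}\iint J(x,y)J(x',y')\langle\Xi_{xy},\Xi_{x'y'}\rangle^2\,dy\,dy'.$$
It is nonnegative and vanishes for $|x-x'|>4r$. In Euclidean space, $\mathcal H_1=2(g_{2\epsilon}-g_{3\epsilon})$. Normal coordinates therefore give
$$\int\mathcal C(x,x')\,dx'=(1+O(h))\frac{\|g_{2\epsilon}-g_{3\epsilon}\|_{L^2(\mathbb R^d)}^2}{8\epsilon^2n^2}=(1+O(h))\sigma_d^2\theta^2.\tag{D.2}$$

*Passing to a Poisson sample.* Take small blocks of size comparable to $h^{1/2}$, nested in large blocks of size comparable to $h^{1/8}$. The *core* of a small block consists of its points farther than $2r$ from its complement. Let $\mathcal U$ be the union of the cores of the small blocks that miss $\partial\mathcal M$. Its complement has volume $O(h^{1/2}\log n)$. By (D.1), that complement contributes $O_\prec(h^{1/4}\|v\|_\infty)$ to $\langle V,v\rangle$.

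Add or delete uniform points, separately in $\mathcal M$ and its complement, to turn the conditioned sample into a Poisson sample. The expected number of affected pairs is $O(n^{3/2})$. For $v$ supported in $\mathcal U$, only pairs on the same side contribute, and distinct pairs are orthogonal. By (D.2), the mean square change is at most $Cn^{-1/2}\|v\|_2^2$. We may thus use the Poisson sample, at an expected cost $Ch^{1/5}\|v\|_\infty$ for any bounded $v$.

*The Gaussian coupling.* The integrals $Y_l$ of $V$ over the cores are independent and centered. By (D.2), each has variance $\sigma_d^2\theta^2(1+O(h^{1/2}\log n))$ times the volume of its block. By (D.1), $\mathbb E|Y_l|^3\prec\theta^3h^{3d/4}$.

For independent centered variables, the Wasserstein-1 distance between $\sum Y_l$ and the centered Gaussian of equal variance is at most $C\sum\mathbb E|Y_l|^3/\sum\mathbb EY_l^2$ [CGS]. Apply this independently in each large block $B$. We obtain a coupling with independent Gaussians $-\sigma_d\theta\langle\xi,1_B\rangle$, which we extend to a white noise $\xi$. The total expected error is
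$$\prec h^{-d/8}\big(h^{d/4}+h^{d/16+1/2}\big)\prec h^{1/8}.$$
By (D.1), replacing $v$ by its averages on large blocks costs $O_\prec(h^{1/8}\|v\|_{C^1})$. Restoring the complements of the cores costs less. Hence
$$\mathbb E|\langle V+\sigma_d\theta\xi,v\rangle|\le Ch^{1/9}\|v\|_{C^1}.$$
Take $v=g_{s/2}(x,\cdot)$, integrate in $x$, and use $\|e^{-s\Delta/2}\|_{1\to\infty}\le Cs^{-d/2}$. The resulting bound is $Ch^{1/9}s^{-d-1/2}\le Ch^{1/9}s^{-4}$. ∎

## References

- [AC] R. Allez, K. Chouk. The continuous Anderson Hamiltonian in dimension two. arXiv:1511.02718.
- [AV] S. Armstrong, R. Venkatraman. Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds. 2025.
- [B] An $n^{3/5}$ localization-delocalization transition at the upper spectral edge of band random graphs. arXiv:2612.22704.
- [BBLM] S. Boucheron, O. Bousquet, G. Lugosi, P. Massart. Moment inequalities for functions of independent random variables. *Ann. Probab.* 33 (2005).
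- [BP] E. Bae, W. Polonik. First-order asymptotic expansions for spectral convergence of normalized graph Laplacians constructed from samples on manifolds. arXiv:2611.13623.
- [CG] J. Calder, N. García Trillos. Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs. *Appl. Comput. Harmon. Anal.* 60 (2022).
- [CGP] K. Chouk, J. Gairing, N. Perkowski. An invariance principle for the two-dimensional parabolic Anderson model with small potential. arXiv:1609.02471.
- [CGS] L. Chen, L. Goldstein, Q.-M. Shao. *Normal Approximation by Stein's Method.* Springer, 2011.
- [CL] R. Coifman, S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.* 21 (2006).
- [CW] X. Cheng, N. Wu. Eigen-convergence of Gaussian kernelized graph Laplacian by manifold heat interpolation. arXiv:2101.09875.
- [EKY] L. Erdős, A. Knowles, H.-T. Yau. Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré* 14 (2013).
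- [FMM] L. Ferdinand, S. Mackowiak, A. Minguella. Stochastic PDE construction of some non-local or non-translation-invariant Anderson operators in the full subcritical regime. arXiv:2610.05391.
- [FN] M. Fukushima, S. Nakao. On spectra of the Schrödinger operator with a white Gaussian noise potential. *Z. Wahrsch. Verw. Gebiete* 37 (1977).
- [GGHS] N. García Trillos, M. Gerlach, M. Hein, D. Slepčev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Found. Comput. Math.* 20 (2020).
- [GO] A. Gloria, F. Otto. An optimal variance estimate in stochastic homogenization of discrete elliptic equations. *Ann. Probab.* 39 (2011).
- [GUZ] M. Gubinelli, B. Ugurcan, I. Zachhuber. Semilinear evolution equations for the Anderson Hamiltonian in two and three dimensions. arXiv:1807.06825.
- [H] M. Hairer. Renormalisation in the presence of variance blowup. arXiv:2401.10868.
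- [HL] M. Hairer, C. Labbé. A simple construction of the continuum parabolic Anderson model on $\mathbb R^2$. *Electron. Commun. Probab.* 20 (2015).
- [L] C. Labbé. The continuous Anderson Hamiltonian in $d\le3$. *J. Funct. Anal.* 277 (2019).
- [LOTT] P. Linares, F. Otto, M. Tempelmayr, P. Tsatsoulis. A diagram-free approach to the stochastic estimates in regularity structures. *Invent. Math.* 237 (2024).
- [LY] P. Li, S.-T. Yau. On the parabolic kernel of the Schrödinger operator. *Acta Math.* 156 (1986).
- [M] A. Mouzard. Weyl law for the Anderson Hamiltonian on a two-dimensional manifold. *Ann. Inst. H. Poincaré Probab. Statist.* 58 (2022).
- [MZ] T. Matsuda, W. van Zuijlen. Anderson Hamiltonians with singular potentials. arXiv:2211.01199.
- [PH] J. W. Peoples, J. Harlim. Spectral convergence of symmetrized graph Laplacian on manifolds with boundary. arXiv:2110.06988.
- [R] S. Rosenberg. *The Laplacian on a Riemannian Manifold.* Cambridge University Press, 1997.
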